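# Interior proximal methods for monotone multivalued variational inequalities: every positive definite quadratic term suffices, and the term cannot be dropped

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior proximal point method, with exact steps and a constant stepsize, for maximal monotone variational inequalities on polyhedra in $\mathbb R^n$. The proximal function is a quadratic form plus a second order homogeneous barrier whose kernel has negative third derivative, such as the entropic or the logarithmic kernel. The known convergence theorems for general monotone operators require the quadratic form to dominate the barrier. We prove that every positive definite form, however small, gives convergence whenever a solution exists, with a residual $o(1/\sqrt k)$ at the last iterate. For the entropic kernel with any weight, and for the logarithmic kernel in its classical range, we also obtain an $O(1/\sqrt k)$ bound whose constant does not depend on the operator or the dimension. Without the quadratic form the method can fail: for both kernels we construct a solvable problem on $\mathbb R^5_+$, with a bounded maximal monotone operator, whose iterates tend to infinity.

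*2020 Mathematics Subject Classification.* 47H05, 65K15, 90C33.

*Key words and phrases.* Multivalued variational inequalities, interior proximal function, second order homogeneous kernel, last-iterate rate.

## 1. Introduction

Consider the polyhedron
$$C:=\{x\in\mathbb R^n\mid Ax\le b\},$$
where $A$ has rows $a_1,\dots,a_p$ and some point satisfies $Ax<b$. Write $l_i(x):=b_i-\langle a_i,x\rangle$. Let $F:\mathbb R^n\to2^{\mathbb R^n}$ be maximal monotone, with $\operatorname{dom}F\cap\operatorname{int}C\ne\emptyset$. Our problem is
$$\text{find }x^*\in C,\ w^*\in F(x^*)\ \text{ with }\ \langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{MVI}$$
Its solution set is denoted by $S$.

Interior proximal methods remove the constraints from the proximal subproblems by regularizing with
$$D(x,y):=\tfrac12\langle Q(x-y),x-y\rangle+\sum_{i=1}^p l_i(y)^2\,\varphi\Big(\frac{l_i(x)}{l_i(y)}\Big),\tag{1.1}$$
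where $Q$ is symmetric positive semidefinite and $\varphi$ is a barrier kernel.

The case $Q=0$ comes from multiplier methods. It appears in the work of Tseng and Bertsekas [15] and of Ben-Tal and Zibulevsky [6]. For convex minimization, Silva, Eckstein and Humes [14] proved subsequential convergence of such methods.

To treat monotone operators, Auslender, Teboulle and Ben-Tiba [3, 4] added the quadratic term. Their logarithmic-quadratic method has $\varphi(t)=\mu(t-\log t-1)$ and $Q=\nu A^TA$, and it converges when $\nu>\mu$. Burachik and Svaiter [8] and Silva and Eckstein [13] treated larger classes of kernels under conditions of the same type. These theorems allow variable stepsizes and errors. They all rest on Fejér monotonicity, which is obtained by making the quadratic term dominate the barrier. The same inequality yields ergodic rates for related methods [2].

Anh and Kim [1] used (1.1) with $Q=I$ and $\varphi(t)=\mu(t\log t-t+1)$, $0<\mu<1$, for multivalued problems. They did not normalize $A$, whereas the Fejér argument needs $\mu\|A\|^2<1$. Their algorithm follows each interior step by a projection onto the intersection of $C$ with a cutting halfspace, and so may leave the interior. This raises the question of how large a quadratic term the interior iteration needs on its own.

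We answer this question for exact steps, a constant stepsize and the kernels of Definition 2.1.

- Every positive definite $Q$ gives convergence whenever $S\neq\emptyset$, and the residual at the last iterate is $o(1/\sqrt k)$ (Theorem 3.4). This covers the logarithmic-quadratic method for all $\nu,\mu>0$, and the function of [1] for all $\mu$ and $A$.
- Under an additional condition, which holds for the function of [1] with any $\mu$ and for the logarithmic-quadratic method with $\nu>\mu$, there is a dimension-free $O(1/\sqrt k)$ bound (Theorem 3.5). We know of no earlier last-iterate bound for these methods and general monotone operators. For the classical proximal method this order is optimal [9].
- If $Q=0$ and $\varphi'(t)=O(\sqrt t)$ as $t\to\infty$, the iterates can tend to infinity although $S\ne\emptyset$ (Theorem 4.2). The example uses a rotation and says nothing about convex minimization.

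Two facts replace Fejér monotonicity. First, a certain dual residual decreases at every step. For the classical method this is the monotonicity of the step length [7], and Laude and Patrinos [10] used a dual monotonicity property for translation invariant proximal terms. Here the proximal term changes shape with the iterate, and second order homogeneity makes this change favorable. Second, long phases of the iteration with very different speeds move in nearly orthogonal directions, and $\mathbb R^n$ has room for only boundedly many such phases.

Section 2 states the algorithm and Section 3 proves its convergence. Section 4 contains the counterexample, and Section 5 gives two applications.

## 2. Interior proximal functions and algorithm

**Definition 2.1.** A *kernel* is a function $\varphi\in C^3(0,\infty)$ such that
$$\varphi(1)=\varphi'(1)=0,\qquad \varphi''>0,\qquad \varphi'''<0,\qquad \varphi'(0+)=-\infty .$$

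The main examples, with $\mu>0$, are the *entropic* kernel $\mu(t\log t-t+1)$ and the *logarithmic* kernel $\mu(t-\log t-1)$. We write $\nabla_1D$ for the gradient of (1.1) in its first argument.

**Algorithm 2.2.**

*Step 0:* Fix $x^0\in\operatorname{int}C$ and $\lambda>0$, and put $k=1$.

*Step 1:* Find $x^k\in\operatorname{int}C$ and $w^k\in F(x^k)$ such that
$$\lambda w^k+\nabla_1D(x^k,x^{k-1})=0.\tag{2.1}$$

*Step 2:* Increase $k$ by one and repeat Step 1.

In Sections 2 and 3, $Q$ is positive definite. Because $\varphi'(0+)=-\infty$, the subdifferential of the closure of $D(\cdot,y)$ has domain $\operatorname{int}C$. By the sum theorem [12], its sum with $\lambda F$ is maximal monotone. This sum is also strongly monotone, so (2.1) has exactly one solution. The sum theorem also shows that $F+N_C$ is maximal monotone, where $N_C$ is the normal cone. Its set of zeros is $S$.

Put $H:=Q+\varphi''(1)A^TA$ and $\langle x,y\rangle_H:=\langle Hx,y\rangle$. Define
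$$d^k:=x^k-x^{k-1},\qquad t_i^k:=\frac{l_i(x^k)}{l_i(x^{k-1})},\qquad \alpha_i^k:=l_i(x^{k-1})\big[\varphi''(1)(t_i^k-1)-\varphi'(t_i^k)\big].$$
Concavity of $\varphi'$ gives $\alpha^k\ge0$, and (2.1) becomes
$$\lambda w^k+A^T\alpha^k=-Hd^k.\tag{2.2}$$
Thus $\alpha^k/\lambda$ is an approximate multiplier. We measure the error in the optimality conditions by
$$\Delta_k:=\|d^k\|_H^2+\pi_k,\qquad \pi_k:=\sum_i\alpha_i^k\,l_i(x^k).$$

**Lemma 2.3.** *For all $j,k\ge1$, $x\in C$ and $z\in S$,*
$$\lambda\langle w^k,x^k-x\rangle\le\langle d^k,x-x^k\rangle_H+\pi_k,\tag{2.3}$$
$$\|x^k-\Pr\nolimits_C(x^k-w^k)\|\le\|Hd^k\|/\lambda+\sqrt{\pi_k/\lambda},\tag{2.4}$$
$$\langle d^k-d^j,x^j-x^k\rangle_H\ge-\pi_k-\pi_j,\qquad \langle d^k,x^k-z\rangle_H\le\pi_k,\tag{2.5}$$
$$\|x^k-z\|_H^2\le\|x^{k-1}-z\|_H^2-\|d^k\|_H^2+2\pi_k.\tag{2.6}$$

*Proof.* Inequality (2.3) follows from (2.2), since
$$\langle A^T\alpha^k,x-x^k\rangle=\sum_i\alpha^k_i\big(l_i(x^k)-l_i(x)\big)\le\pi_k.$$
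For $x=\Pr_C(x^k-w^k)$ we have $\|x^k-x\|^2\le\langle w^k,x^k-x\rangle$, which gives (2.4). Monotonicity gives $\langle w^k-w^j,x^k-x^j\rangle\ge0$ and $\langle w^k,x^k-z\rangle\ge0$. Together with (2.3), these yield (2.5). Expanding $\|x^k-z-d^k\|_H^2$ gives (2.6). $\square$

The classical theory needs $2\pi_k<\|d^k\|_H^2$ in (2.6). For the logarithmic-quadratic method, $\pi_k=\mu\|Ad^k\|^2$ and $\|d^k\|_H^2=(\nu+\mu)\|Ad^k\|^2$. This is the origin of the condition $\nu>\mu$.

## 3. Convergence of the algorithm

Fix $\nu>0$ with $Q\succeq\nu A^TA$. We move part of the quadratic term into the kernel by setting
$$\varepsilon:=\nu/2,\qquad M:=Q-\varepsilon A^TA,\qquad \psi(t):=\varphi'(t)+\varepsilon(t-1),\qquad\kappa:=\psi'(1).$$
Then $M\succeq\varepsilon A^TA$ and $M\preceq H=M+\kappa A^TA\preceq(1+\kappa/\varepsilon)M$.

The function $\psi$ maps $(0,\infty)$ onto $\mathbb R$. The function $\chi:=\psi^{-1}-1$ satisfies $\chi(0)=0$, $\chi>-1$, $0<\chi'<1/\varepsilon$ and $\chi''>0$. For $y>0$ and $v\in\mathbb R$, let
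$$\Phi(r):=\int_0^r\chi,\qquad P(v,y):=y^2\Phi(v/y).$$
By Taylor's formula,
$$P(v,y)=v^2\,\Gamma(v/y),\qquad \Gamma(r):=\int_0^1(1-s)\chi'(sr)\,ds .$$
Here $\Gamma$ is strictly increasing and $0<\Gamma\le1/(2\varepsilon)$.

In Lemmas 3.1 and 3.2, $c$ denotes constants that depend only on $\varphi$ and $\nu$. The first lemma describes a step of one slack variable from $y$ to $y^+$.

**Lemma 3.1.** *For $y,t>0$, put*
$$y^+=ty,\quad e=y^+-y,\quad v=y\psi(t),\quad \alpha=\kappa e-v,\quad P^+=P(v,y^+),\quad\gamma=P(v,y)-P^+.$$
*Then:*

i) *$\gamma\ge0$.*

ii) *$y^+\alpha\le c(e^2+P^+)$ and $P^+\le c(e^2+\gamma)$.*

iii) *For every $\delta>0$ there is $c_\delta$, depending only on $\varphi,\nu,\delta$, such that*
$$y^+\alpha\le\big(\tfrac12|\varphi'''(1)|+\delta\big)e^2+c_\delta\gamma.$$

*Proof.* By homogeneity we may take $y=1$. For $t\ne1$ we have $\psi(t)/t<\psi(t)$, so
$$\gamma=v^2\big[\Gamma(\psi(t))-\Gamma(\psi(t)/t)\big]>0 .$$
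This proves i).

Let $t\ge1/2$. Then $|v|\le c|e|$, so $P^+\le ce^2$. As $t\to1$,
$$t\alpha=\big(\tfrac12|\varphi'''(1)|+o(1)\big)e^2,\tag{3.1}$$
and $\alpha\le\kappa e$ for $t>1$. Hence $t\alpha\le ce^2$.

Let $t\le1/2$. Then $\alpha\le|v|$. For $r<0$, the ratio $\Phi(r)/|r|$ increases with $|r|$ and is at most $1$. Hence, for some $c_0>0$,
$$c_0t|v|\le P^+\le t|v|,\qquad P(v,1)\ge c_0|v|.\tag{3.2}$$
In particular $t\alpha\le P^+/c_0$. The continuous function $P^+/P(v,1)$ is less than $1$ on $(0,1/2]$ and tends to $0$ with $t$. Its supremum is therefore less than $1$, so $P^+\le c\gamma$. This proves ii).

Near $t=1$, iii) follows from (3.1). Outside a neighborhood of $1$, the continuous function $t\alpha/\gamma$ is bounded. For small $t$ we have just shown this. For large $t$ it follows from $t\alpha\le ce^2$ and $\gamma\ge\varepsilon^2e^2[\Gamma(\kappa+1)-\Gamma(\kappa)]$. $\square$

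Let $e_i^k,v_i^k,\gamma_i^k$ be these quantities for $y=l_i(x^{k-1})$ and $y^+=l_i(x^k)$. The corresponding $\alpha$ is $\alpha_i^k$. Moreover,
$$e^k=-Ad^k,\qquad -\lambda w^k=Md^k-A^Tv^k.\tag{3.3}$$
Define
$$r_k:=\tfrac12\|d^k\|_M^2+\sum_iP\big(v_i^k,l_i(x^k)\big),\qquad\gamma_k:=\sum_i\gamma_i^k .$$

**Lemma 3.2.** *For every $k\ge1$,*
$$r_{k+1}+\gamma_{k+1}+\tfrac12\|d^{k+1}-d^k\|_M^2\le r_k,\tag{3.4}$$
$$\Delta_k\le c\,r_k,\qquad r_k\le c\big(\|d^k\|_H^2+\gamma_k\big).\tag{3.5}$$

*Proof.* The function $P(\cdot,l_i(x^k))$ is convex, and its derivative at $v_i^{k+1}$ is $e_i^{k+1}$. Therefore
$$P\big(v_i^{k+1},l_i(x^{k+1})\big)+\gamma_i^{k+1}-P\big(v_i^k,l_i(x^k)\big)\le e_i^{k+1}(v_i^{k+1}-v_i^k).$$
Sum over $i$ and add the identity
$$\tfrac12\|d^{k+1}\|_M^2-\tfrac12\|d^k\|_M^2+\tfrac12\|d^{k+1}-d^k\|_M^2=\langle d^{k+1}-d^k,d^{k+1}\rangle_M .$$
By (3.3), the resulting right-hand side equals $-\lambda\langle w^{k+1}-w^k,x^{k+1}-x^k\rangle\le0$. This proves (3.4). Lemma 3.1 ii) and $\varepsilon\|e^k\|^2\le\|d^k\|_M^2$ give (3.5). $\square$

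Inequality (2.6) still allows the distance to $S$ to grow by a multiple of $r_k$ at each step. The next lemma shows that the total growth is finite. It is the place where finite dimension is essential to our argument.

**Lemma 3.3.** *Let $\{x^k\}_{k\ge0}$ lie in an $n$-dimensional Euclidean space, let $d^k=x^k-x^{k-1}$, and let $\{r_k\}_{k\ge1}$ be nonnegative and nonincreasing. Suppose that, for some $c$ and all $k\geq1$,*
$$\|d^k\|^2\le cr_k,\qquad\|d^{k+1}-d^k\|^2\le c(r_k-r_{k+1}),\qquad r_{k+1}\le c\|d^{k+1}\|^2+c(r_k-r_{k+1}).\tag{3.6}$$

i) *If $\|x^k\|^2=O(k)$, then $r_k\to0$.*

ii) *If, for all $k,l\ge1$,*
$$\langle d^k-d^l,x^l-x^k\rangle\ge-c(r_k+r_l),\qquad\langle d^k,x^k\rangle\le cr_k,\tag{3.7}$$
*then $\sum_kr_k<\infty$.*

*Proof.* The constants hidden in $\lesssim$ do not depend on any index, nor on the parameter $\eta$ below.

Let $I=\{k_0,\dots,k_1\}$ and $X=\max_{k_0-1\le k\le k_1}\|x^k\|$. For any vector $\xi$, summation by parts gives
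$$\sum_{k\in I}\langle\xi,d^k\rangle^2=\langle\xi,d^{k_1}\rangle\langle\xi,x^{k_1}\rangle-\langle\xi,d^{k_0}\rangle\langle\xi,x^{k_0-1}\rangle-\sum_{k=k_0}^{k_1-1}\langle\xi,x^k\rangle\langle\xi,d^{k+1}-d^k\rangle .$$
Hence (3.6) implies
$$\sum_{k\in I}\langle\xi,d^k\rangle^2\lesssim\|\xi\|^2X\sqrt{r_{k_0}}+\|\xi\|\sqrt{r_{k_0}-r_{k_1}}\Big(\sum_{k\in I}\langle\xi,x^k\rangle^2\Big)^{1/2}.\tag{3.8}$$
The last inequality in (3.6) also gives
$$\sum_{k\in I}r_k\lesssim\sum_{k\in I}\|d^k\|^2+r_{k_0}.\tag{3.9}$$

i) Take $I=\{K,\dots,2K\}$ and sum (3.8) over an orthonormal basis. With (3.9), this gives
$$Kr_{2K}\lesssim\sqrt K+K\sqrt{r_K-r_{2K}}=o(K).$$

ii) Put
$$V_k:=1+\|x^0\|^2+\sum_{j\le k}r_j,\qquad q_k:=cr_k-\langle d^k,x^k\rangle\ge0.$$
Since $2\langle d^k,x^k\rangle=\|x^k\|^2-\|x^{k-1}\|^2+\|d^k\|^2$, we have
$$\|x^k\|^2\lesssim V_k,\qquad\sum_{j\le k}q_j\lesssim V_k.\tag{3.10}$$
As $V_k=O(k)$, part i) gives $r_k\to0$. We may assume that all $r_k$ are positive. The first inequality in (3.7) reads
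$$\langle d^k,x^l\rangle\ge-q_k-q_l-\langle d^l,x^k\rangle.\tag{3.11}$$

For $j\ge0$, let $\sigma_j:=2^{-j}$ and $I_j:=\{k\mid\sigma_j^2/4<r_k\le\sigma_j^2\}$. These are finite intervals, and they cover all large $k$. For nonempty $I_j$, put
$$N_j:=|I_j|,\qquad R_j^2:=V_{\max I_j},\qquad\eta_j:=N_j\sigma_j^2/R_j^2\le4 .$$
The increase of $V$ over $I_j$ is at most $\eta_jR_j^2$. Thus $V_k$ is bounded if $\sum_j\eta_j<\infty$. For this it suffices to prove
$$\#\{j\mid\eta_j\ge\eta\}\lesssim\log(2/\eta)\qquad(0<\eta\le1).\tag{3.12}$$

Call $j$ *heavy* if $\eta_j\ge\eta$. In that case $1/N_j\le\sigma_j^2/(\eta R_j^2)$. Let $i<j$ be heavy, and let $\mathbb E$ denote the average over $k\in I_i$ and $l\in I_j$.

By (3.10) and (3.11), the negative part of $\langle d^k,x^l\rangle$ has average
$$\lesssim R_i^2/N_i+R_j^2/N_j+\sigma_jR_i .$$
The sum of the $d^k$ over $I_i$ telescopes, so $|\mathbb E\langle d^k,x^l\rangle|\lesssim R_iR_j/N_i$. Since $1\le R_i\le R_j$, these two bounds give
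$$\mathbb E|\langle d^k,x^l\rangle|\lesssim\beta\,\sigma_iR_j,\qquad\beta:=\frac{\sigma_i}\eta+\frac{\sigma_j}{\sigma_i}.$$
Every term satisfies $|\langle d^k,x^l\rangle|\lesssim\sigma_iR_j$. Therefore
$$\mathbb E\langle d^k,x^l\rangle^2\lesssim\beta\,\sigma_i^2R_j^2.\tag{3.13}$$

Consider the positive semidefinite matrices
$$G_j:=\frac1{N_j\sigma_j^2}\sum_{k\in I_j}d^k(d^k)^T,$$
written in an orthonormal basis. Apply (3.8) on $I_j$ with $\xi=d^k$, average over $k\in I_i$, and use Jensen's inequality and (3.13). We obtain
$$\operatorname{tr}(G_iG_j)\lesssim\frac{R_j}{N_j\sigma_j}+\frac{R_j\sqrt\beta}{\sqrt{N_j}\,\sigma_j}\le\frac{\sigma_j}\eta+\sqrt{\frac\beta\eta}.\tag{3.14}$$
Also $\operatorname{tr}G_j\le c$, and (3.9) gives $1\lesssim\operatorname{tr}G_j+\sigma_j^2/\eta$.

Let $J:=\lceil c_1+2\log_2(1/\eta)\rceil$, where $c_1$ is a sufficiently large constant. Then there is $c_2>0$, independent of $\eta$, with the following properties:

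- $\operatorname{tr}G_j\ge c_2$ for every heavy $j\ge J$;
- $\operatorname{tr}(G_iG_j)\le c_2^2/(2n)$ for all heavy $i,j$ with $i\ge J$ and $j-i\ge J$.

Take $L$ heavy indices that are at least $J$ and congruent modulo $J$. The sum $G$ of their matrices satisfies
$$\frac{L^2c_2^2}n\le\frac{(\operatorname{tr}G)^2}n\le\operatorname{tr}(G^2)\le Lc^2+\frac{L^2c_2^2}{2n}.$$
Hence $L\le2nc^2/c_2^2$. The number of heavy indices is therefore at most $(1+2nc^2/c_2^2)J$, which proves (3.12). $\square$

**Theorem 3.4** (Convergence theorem). *Let $\varphi$ be a kernel, let $Q$ be positive definite, and let $F$ be maximal monotone with $\operatorname{dom}F\cap\operatorname{int}C\ne\emptyset$. If $S\ne\emptyset$, then the sequence $\{x^k\}$ of Algorithm 2.2 converges to a point of $S$, and*
$$\sum_k\Delta_k<\infty,\qquad\Delta_k=o(1/k).$$
*If $S=\emptyset$, then $\{x^k\}$ is unbounded.*

*Proof.* By Lemma 3.2, (3.6) holds for the inner product $\langle\cdot,\cdot\rangle_H$.

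We first show that, if $r_k\to0$, every cluster point $\bar x$ belongs to $S$. Let $u\in F(x)$ and $u'\in N_C(x)$. By monotonicity and (2.3),
$$\lambda\langle u+u',x-x^k\rangle\ge\lambda\langle w^k,x-x^k\rangle\ge-\langle d^k,x-x^k\rangle_H-\pi_k .$$
In the limit, $\langle u+u',x-\bar x\rangle\ge0$. Maximality of $F+N_C$ gives $\bar x\in S$. In particular, Lemma 3.3 i) shows that $S\neq\emptyset$ whenever $\{x^k\}$ is bounded.

Now let $z\in S$. By (2.5) and (3.5), the sequence $\{x^k-z\}$ satisfies (3.7). Thus $\sum r_k<\infty$. Since $r_k$ is nonincreasing, $kr_k\to0$, and the assertions about $\Delta_k$ follow from (3.5).

As $\sum\pi_k<\infty$, (2.6) shows that $\|x^k-z\|_H$ converges for every $z\in S$. The sequence is therefore bounded and has a cluster point $\bar x\in S$. Taking $z=\bar x$ gives $x^k\to\bar x$. $\square$

A condition on the derivatives of $\varphi$ at $1$, together with a mild bound near $0$, makes the estimate independent of the dimension.

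**Theorem 3.5.** *In the setting of Theorem 3.4, let $S\ne\emptyset$. Suppose that $t\varphi'(t)$ is bounded as $t\to0$, and that $Q\succeq\nu A^TA$ for some*
$$\nu>\max\{0,\ |\varphi'''(1)|-\varphi''(1)\}.$$
*Then there is $c$, depending only on $\varphi$ and $\nu$, such that for all $z\in S$ and $k\ge1$,*
$$\|x^k-z\|_H\le c\|x^0-z\|_H,\qquad\Delta_k\le\frac{c\,\|x^0-z\|_H^2}k .$$

*Proof.* We have $(\nu+\varphi''(1))\|e^k\|^2\le\|d^k\|_H^2$. Hence Lemma 3.1 iii) gives $\vartheta>0$ and $c_1$ such that
$$2\pi_k\le(1-\vartheta)\|d^k\|_H^2+c_1\gamma_k.$$
By (2.6) and (3.4), for $k\ge2$,
$$\|x^k-z\|_H^2+c_1r_k+\vartheta\|d^k\|_H^2\le\|x^{k-1}-z\|_H^2+c_1r_{k-1}.$$
Sum this inequality, and use (3.5) and $\sum_{k\ge2}\gamma_k\le r_1$. This gives
$$\|x^k-z\|_H^2+kr_k\le\|x^k-z\|_H^2+\sum_{j\le k}r_j\le c\big(\|x^1-z\|_H^2+r_1\big).$$

It remains to estimate the first step. In the notation of Lemma 3.1, the assumption on $t\varphi'(t)$ gives $|v|\le c|e|/t$ for $t<1$. By (3.2), $P^+\le ce^2$ now holds for all $t$. Thus $r_1\le c\|d^1\|_H^2$.

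We claim that, for every $\zeta\ge0$,
$$v(\zeta-y^+)\le c|e|\,|\zeta-y|.$$
For $t\ge1$, this follows from $0\le v\le\kappa e$. For $t<1$ and $\zeta\ge y^+$, the left side is nonpositive. For $t<1$ and $\zeta<y^+$, it follows from $(y^+-\zeta)/t\le y-\zeta$.

Apply the claim with $\zeta=l_i(z)$. From $\langle w^1,x^1-z\rangle\ge0$ and (3.3),
$$\|d^1\|_M^2\le\langle d^1,z-x^0\rangle_M+\sum_iv_i^1\big(l_i(z)-l_i(x^1)\big)\le c\|d^1\|_M\|x^0-z\|_M .$$
Hence $\|d^1\|_H\le c\|x^0-z\|_H$, which completes the proof. $\square$

For the entropic kernel, $|\varphi'''(1)|=\varphi''(1)$, so Theorem 3.5 applies to every positive definite $Q$. For the logarithmic kernel, its condition is $\nu>\mu$.

## 4. Divergence without the quadratic term

In this section $Q=0$, $C=\mathbb R^5_+$, and $\varphi$ is a kernel with $\varphi'(t)=O(\sqrt t)$ as $t\to\infty$. By rescaling $F$, we may assume that $\lambda=\varphi''(1)=1$.

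The components of $\nabla_1D(x,y)$ are $\delta(x_j,y_j)$, where $\delta(x,y):=y\varphi'(x/y)$ for scalars $x,y>0$. We use three properties of $\delta$.

**(a)** $\delta(x,y)\le x-y$.

**(b)** If $y$ is bounded away from $0$ and $v=O(h)$, then the solution of $\delta(x,y)=v$ is $x=y+v+O(h^2)$ as $h\to0$.

**(c)** For every $\beta>0$ there is $c_\beta>0$ such that $\delta(x,y)\le-\beta h/2$ implies $x\le y-c_\beta\min\{y,h\}$.

Property (a) is concavity of $\varphi'$, and (b) is Taylor's formula. Property (c) holds with $c_\beta=1-(\varphi')^{-1}(-\beta/2)$, because $(\varphi')^{-1}$ is increasing and convex.

We denote the point $(1+\operatorname{Re}\xi,\,1+\operatorname{Im}\xi,\,s,\,t,\,u)$ by $(\xi,s,t,u)$, where $\xi\in\mathbb C$. The solution will be the point $z$ with $\xi=s=t=0$ and $u=1$.

The mechanism is as follows. The coordinate $s$ pushes $t$ down, and $t$ pushes $s$ up. The rotating coordinate $\xi$ reverses the force on $t$ during part of each turn. When $t$ is extremely small, a very weak force makes it jump to a fixed height, and its next descent increases $s$ again. The coordinate $u$ supplies enough strict monotonicity to absorb the errors.

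For $x^0=(\xi^0,s^0,t^0,u^0)$, let
$$Z(x^0):=\{(\xi,s,t,u)\mid|\xi|\le2|\xi^0|,\ s\ge s^0,\ 0<t\le t^0,\ 1<u\le u^0\}.$$

**Lemma 4.1.** *Let $0<|\xi^0|\le1/4$, $s^0\ge1$, $0<t^0\le1$ and $1<u^0\le2$. There is $L$ such that, for every sufficiently small $h>0$, one can find $x^1,\dots,x^N\in Z(x^0)$ with $u^0>u^1>\dots>u^N$ for which the vectors $w^k:=-\nabla_1D(x^k,x^{k-1})$ have the following properties.*

i) *The pairs $(x^k,w^k)$, $1\le k\le N$, and $(z,0)$ form a monotone set.*

ii) *$\|w^k\|\le Lh$ and $\|x^k-x^0\|\le L(u^0-u^k)$.*

iii) *For some $\vartheta>0$, we have $\langle w^k,x^k-x\rangle\ge\vartheta(u^k-u)$ for all $1\le k\le N$ and all $x=(\xi,s,t,u)\in Z(x^N)$.*

iv) *$0<|\xi^N|\le|\xi^0|$ and $s^N\ge s^0+10^{-5}$.*

*Proof.* Put $R=|\xi^0|$ and $a=t^0$. We choose, in this order, a small $m>0$, a large $T$, a small $\eta>0$ and a small $h>0$. Constants denoted by $B$ depend only on $\varphi$, $x^0$ and $m$. Constants in $O(h)$ and $O(h^2)$ may depend on everything except $h$. Define
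$$\beta=ms^0,\quad q=\frac{2\beta}R,\quad g=ma,\quad T_0=\frac1{100g},\quad T_1=\frac2g+\frac{4a}\beta+1,\quad\omega=\frac{u^0-1}{10T}.$$

*Step 1: Construction.* Index $k$ has *time* $\tau_k=kh$ and *phase* $\theta_k=\arg\xi^0+\tau_k$ modulo $2\pi$. A *turn* is a time interval on which the phase runs from $0$ to $2\pi$. Number the complete turns from $1$, and put $J=\lceil a/\beta\rceil+1$. A turn is *special* if it lies in $[0,T_0]$ and its number is divisible by $J$. The *floor* $f_k$ is $h^6$ during special turns and $\eta$ at all other times.

Let $K$ be $\lceil T/h\rceil$ or $\lceil T/h\rceil+1$; the choice is made in Step 2. For $1\le k\le K$, we require $w^k=h(W^k,\omega_k)$, where
$$W^k=\big((g-\mathrm i)\xi^k+qt^k,\ -mt^k,\ \zeta^k-\ell^k\big),\qquad\ell^k=q\operatorname{Re}\xi^k-ms^k,\qquad\omega_k=\omega\Big(2-\frac{\tau_k}{2T}\Big).\tag{4.1}$$
In particular, $\delta(t^k,t^{k-1})=h(\ell^k-\zeta^k)$.

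Call a step *regular* if $t^k\in[f_k,a]$ and $\zeta^k\in N_{[f_k,a]}(t^k)$. We take regular steps, with the following exception. In a special turn, from phase $3\pi/2$ on, we keep $t^k=t^{k-1}$ up to and including the first index $k^*$ with $\ell^{k^*}\ge0$. We then put $t^{k^*+1}=a$ and resume regular steps. In the exceptional steps, (4.1) defines $\zeta^k$.

In every case $t^k$ is a continuous function of $\ell^k$. By (b) and Brouwer's theorem, the equations for $(\xi^k,s^k)$ have a solution within $O(h)$ of the previous point, as long as the bounds of Step 2 hold.

Finally, put $N=2K$. For $K<k\le N$, keep $(\xi,s,t)$ fixed and let $\delta(u^k,u^{k-1})=-h\omega/2$.

By (a) and (b), a regular step satisfies
$$t^k\ge\min\{a,\ t^{k-1}+h\ell^k\},\tag{4.2}$$
$$t^k\le\max\{f_k,\ t^{k-1}+h\ell^k+O(h^2)\}\quad\text{if }t^{k-1}\ge\eta/2.\tag{4.3}$$

*Step 2: The rotation.* We prove by induction that $|\xi^k|\le2R$ and $s^k\le10s^0$. These bounds give $|\ell^k|\le14\beta$. By (4.2), $t$ then decreases by at most $14\beta$ per unit time. Since $t$ starts at its maximum, its total variation on $[0,\tau]$ is at most $28\beta\tau$.

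On $[0,T_1]$ we have $s^k\le s^0+maT_1+O(h)\le9s^0$. By (b), the variable $\tilde\xi=\xi+qt/(g-\mathrm i)$ satisfies
$$\big(1+h(g-\mathrm i)\big)\tilde\xi^k=\tilde\xi^{k-1}+\frac{q(t^k-t^{k-1})}{g-\mathrm i}+O(h^2).\tag{4.4}$$
As $m\to0$, $q$ tends to $0$ and $\beta T_1$ stays bounded. Hence, on $[0,T_1]$,
$$|\xi^k-e^{(\mathrm i-g)\tau_k}\xi^0|\le q(2a+28\beta T_1)+O(h)\le R/1000.\tag{4.5}$$

On $[0,T_0+1]$, both $g\tau_k$ and $s^k-s^0$ are at most $0.01+g+O(h)$. Consequently,
$$\big|\ell^k/\beta-(2\cos\theta_k-1)\big|\le0.04\tag{4.6}$$
on that interval. Also
$$\ell^k-\ell^{k-1}=-h\big(q\operatorname{Im}\xi^k+qg\operatorname{Re}\xi^k+(q^2+m^2)t^k\big)+O(h^2).$$
The last two terms in the parentheses are of order $m^2$. Thus, on the same interval,
$$\ell^k-\ell^{k-1}\ge\beta h/2\quad\text{when }\theta_k\in[3\pi/2,\,11\pi/6].\tag{4.7}$$

On $[2/g,T_1]$, (4.5) gives $|\xi^k|\le R/4$, so $\ell^k\le-\beta/2$. By (4.3), $t$ reaches $\eta$ before time $T_1$. It stays there as long as $|\xi^k|\le R/3$. While it does, (4.4) gives
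$$|\xi^k|\le\tfrac R4e^{-g(\tau_k-T_1)}+2q\eta+O(h)\le R/3,$$
and $s^k\le9s^0+m\eta(T+1)+O(h)\le10s^0$. This completes the induction.

Two consecutive values of $\xi$ cannot both vanish, since (4.1) would then give $t^k=0$. We choose $K$ so that $\xi^K\ne0$, and put $\rho=|\xi^K|+\eta$. The last component of $W^K$ is zero, so
$$\|W^K\|\le B\rho.$$
Since $\omega$ is of order $1/T$, our order of choices makes $\rho/\omega^2$ as small as we wish.

*Step 3: The special turns.* Consider a nonspecial turn in $[0,T_0]$. The integral of $2\cos\theta-0.96$ over $[0,2\pi]$ is less than $-6$, and its integral over any final segment is less than $0.8$. By (4.3) and (4.6), if the turn starts with $t=t'$, it ends with $t\le\max\{t'-6\beta,\eta+\beta\}$. Hence every special turn starts with $\eta\le t\le2\beta$.

Now consider a special turn. By (4.2) and (4.6), $t\ge\eta/2$ up to phase $\pi/2$. On $[\pi/2,3\pi/2]$ we have $\ell^k\le-\beta/2$, so $t$ does not increase.

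We claim that $t\le\eta$ at phase $\pi$. Otherwise (4.3) would apply up to that phase and would give $t\le2\beta-0.96\pi\beta+O(h)<0$.

By (c), $t$ then reaches $h^6$ within time $\eta/c_\beta+O(h\log(1/h))<1$. It is therefore on the floor at phase $3\pi/2$. By (4.6), the phase of $k^*$ is within $0.03$ of $5\pi/3$. Moreover, $0\le\zeta^{k^*}=\ell^{k^*}=O(h)$.

The growth assumption on $\varphi'$ gives $\delta(a,h^6)=O(h^3)$. Thus, by (4.7),
$$\zeta^{k^*+1}=\ell^{k^*+1}-O(h^2)\ge\zeta^{k^*}.$$
For the rest of the turn, $t^k=a$ and $\zeta^k=\ell^k>0$.

We conclude that every step other than the steps $k^*$ is regular, and that $t^{k-1}\ge f_k$ always holds. It follows that $|\zeta^k|\le|\ell^k|\le14\beta$. In addition, both $t^k$ and $\zeta^k$ are nondecreasing on the phases $[3\pi/2,11\pi/6]$ of a special turn.

We next show that, for $1\le j,k\le K$,
$$(\zeta^k-\zeta^j)(t^k-t^j)\ge\begin{cases}0,&|\tau_k-\tau_j|\le1/4,\\-B\eta,&\text{always.}\end{cases}\tag{4.8}$$
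Suppose that $|\tau_k-\tau_j|\le1/4$. There are three cases.

- One index is a $k^*$. Both phases then lie in $[3\pi/2,11\pi/6]$, where $t$ and $\zeta$ are nondecreasing.
- Both steps are regular and have the same floor. The normal cone is monotone.
- The floors differ. Both phases are then within $1/4$ of $0$, where $\ell>0$. The floor is inactive, and both values of $\zeta$ lie in the normal cones of $(-\infty,a]$.

For the second bound, note that $\zeta^k<0$ only if $t^k\le\eta$. Likewise, $\zeta^k>0$ only if $t^k=a$ or $k$ is a $k^*$, and in the latter case $\zeta^k=O(h)$. This proves (4.8).

*Step 4: Verification.* Write $y^k=(\xi^k,s^k,t^k)$. By (b), each of the first $K$ steps lowers $u$ by an amount in $[h\omega/2,3h\omega]$. Each later step lowers it by an amount in $[h\omega/4,h\omega]$. Hence $u^k-1\ge5\omega T$ for all $k$, and all points lie in $Z(x^0)$.

For $j,k\le K$, the skew terms of (4.1) cancel:
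$$\langle W^k-W^j,y^k-y^j\rangle=g|\xi^k-\xi^j|^2+(\zeta^k-\zeta^j)(t^k-t^j).\tag{4.9}$$
Also
$$(\omega_k-\omega_j)(u^k-u^j)\ge\frac{\omega^2(\tau_k-\tau_j)^2}{4T}.$$
By (4.8), the first $K$ pairs are monotonically related once $B\eta\le\omega^2/(64T)$.

For $k\le K$, we have $\|y^k-y^K\|\le B(\tau_K-\tau_k)$. For the coordinate $t$, this follows from the bound on its rate of decrease, together with the fact that $t^k<t^K=\eta$ can occur only before time $T_0$. Combining (4.8), (4.9) and $\|W^K\|\le B\rho$, we obtain
$$\langle W^k,y^k-y^K\rangle\ge-B\rho\,(\tau_K-\tau_k).\tag{4.10}$$
For $k\le K<j$, it follows that
$$h^{-1}\langle w^k-w^j,x^k-x^j\rangle\ge(\omega^2/4-B\rho)(\tau_K-\tau_k)\ge0.$$
The last $K$ vectors $w^j$ are equal, and they satisfy $\langle w^j,x^j-z\rangle>0$. For $k\le K$,
$$h^{-1}\langle w^k,x^k-z\rangle=g|\xi^k|^2+\zeta^kt^k+\omega_k(u^k-1)\ge5\omega^2T-14\beta\eta\ge0.$$
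This proves i).

Property ii) follows from $\|W^k\|\le B$, $\|x^k-x^0\|\le B\tau_k$ and $u^0-u^k\ge\omega\tau_k/4$.

For iii), take $\vartheta=h\omega/2$. Equality holds for $k>K$. Let $k\le K$ and $x=(\xi,s,t,u)\in Z(x^N)$. Then $|\xi-\xi^K|\le3\rho$, $|t-t^K|\le\rho$ and $s\ge s^K$. The $s$-component of $W^k$ is negative, so (4.10) gives
$$h^{-1}\langle w^k,x^k-x\rangle\ge\omega(u^k-u)-B\rho\,(\tau_K-\tau_k+1).$$
Since $u^k-u\ge\omega(\tau_K-\tau_k+1)/4$, property iii) holds once $B\rho\le\omega^2/8$.

For iv), note that $t=a$ at time $0$ and at the end of every special turn. These times divide $[0,T_0]$ into intervals of length at most $2\pi(J+1)\le7a/\beta$. After each of them, $t\ge a/2$ for a time at least $a/(28\beta)$. Thus $t\ge a/2$ on at least $1/200$ of $[0,T_0]$. By (a),
$$s^N-s^0\ge\frac{maT_0}{400}-O(h)\ge10^{-5}.$$
The bounds on $\xi^N=\xi^K$ were obtained in Step 2. $\square$

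**Theorem 4.2.** *Let $\varphi$ be a kernel with $\varphi'(t)=O(\sqrt t)$ as $t\to\infty$. Let $Q=0$, $C=\mathbb R^5_+$ and $\lambda>0$. There are a maximal monotone $F:\mathbb R^5\to2^{\mathbb R^5}$, with bounded range and a zero in $C$, and a point $x^0\in\operatorname{int}C$, for which Algorithm 2.2 is well defined and $\|x^k\|\to\infty$.*

*Proof.* Start from $(\xi,s,t,u)=(1/4,1,1,2)$ and apply Lemma 4.1 repeatedly, each time from the last point obtained. By iv), the hypotheses of the lemma persist and the sets $Z$ are nested.

Suppose that finitely many stages have been built and that they end at $\hat x$. Write $u(x)$ for the last coordinate of $x$. By iii) and finiteness, there are $\vartheta>0$ and $L'$ such that every pair $(x,w)$ built so far satisfies
$$\langle w,x-x'\rangle\ge\vartheta\big(u(x)-u(x')\big)\quad\forall x'\in Z(\hat x),\qquad\|x-\hat x\|\le L'\big(u(x)-u(\hat x)\big).$$
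By ii), every pair $(x',w')$ of the next stage satisfies
$$\langle w-w',x-x'\rangle\ge\big(\vartheta-Lh\max\{L,L'\}\big)\big(u(x)-u(x')\big).$$
Choose $h$ so small that the right side is nonnegative and $Lh\le1$.

We obtain an infinite sequence $(x^k,w^k)$ that satisfies (2.1), with $\|w^k\|\le1$. Together with $(z,0)$, it forms a monotone set. By iv), $s^k\to\infty$.

Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain (Debrunner–Flor; see [5, Chapter 21]). Applying this to the inverse relation gives a maximal monotone $F$ with range in the unit ball and with the above pairs in its graph. Since $\nabla_1D(\cdot,y)$ is strictly monotone, (2.1) has at most one solution. Hence the algorithm generates exactly the sequence $\{x^k\}$. $\square$

A maximal monotone operator with bounded range is everywhere defined and upper semicontinuous, with compact convex values. The example therefore has the regularity assumed in [1].

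## 5. Applications to variational inequalities

We first return to the proximal function of [1],
$$D(x,y)=\tfrac12\|x-y\|^2+\mu\sum_{i=1}^p l_i(y)^2\Big(\frac{l_i(x)}{l_i(y)}\log\frac{l_i(x)}{l_i(y)}-\frac{l_i(x)}{l_i(y)}+1\Big).\tag{5.1}$$

**Corollary 5.1.** *Let $F$ be as in Theorem 3.4 and let $S\ne\emptyset$. For every $\mu>0$, Algorithm 2.2 with (5.1) converges to a solution, and*
$$\|x^k-\Pr\nolimits_C(x^k-w^k)\|\le\frac{c\,\operatorname{dist}(x^0,S)}{\sqrt k},$$
*where $c$ depends only on $\lambda$, $\mu$ and $\|A\|$. If $F$ is affine, the convergence is R-linear.*

*Proof.* The first assertions follow from Theorems 3.4 and 3.5 and from (2.4).

For affine $F$, there is $c'$ such that $\operatorname{dist}(x,S)\le c'\|x-\Pr_C(x-F(x))\|$ whenever the norm on the right is sufficiently small [11]. Apply the first estimate with $x^k$ as the starting point. For a fixed large $N$ and all large $k$, we obtain
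$$\operatorname{dist}(x^{k+N},S)\le\tfrac12\operatorname{dist}(x^k,S).$$
By Theorem 3.5, the distance from $x^k$ to the limit is at most a constant multiple of $\operatorname{dist}(x^k,S)$. $\square$

Next, consider the variational inequality of a continuous monotone map $G:\mathbb R^m\to\mathbb R^m$ on the set $\{x\mid g_i(x)\le0,\ i=1,\dots,p\}$, where the $g_i$ are convex and continuously differentiable. Given $\lambda,\nu>0$, a point $x^0$ and $y^0>0$, define $(x^k,y^k)$ with $y^k>0$ by
$$x^k-x^{k-1}+\lambda\Big(G(x^k)+\sum_iy_i^k\nabla g_i(x^k)\Big)=0,$$
$$\nu(y_i^k-y_i^{k-1})+y_i^{k-1}\log\frac{y_i^k}{y_i^{k-1}}=\lambda g_i(x^k),\qquad i=1,\dots,p.$$
For $\nu=0$, the second equation would be the exponential update of [15], with penalty parameters $\lambda/y_i^{k-1}$.

**Corollary 5.2.** *If a Karush–Kuhn–Tucker pair exists, then for every $\nu>0$ the sequence $(x^k,y^k)$ converges to such a pair, and $\max\{g_i(x^k),0\}=o(1/\sqrt k)$ for every $i$.*

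*Proof.* The map $(x,y)\mapsto\big(G(x)+\sum_iy_i\nabla g_i(x),-g(x)\big)$ is continuous and monotone on $C=\mathbb R^m\times\mathbb R^p_+$. Its sum $F$ with $N_C$ is therefore maximal monotone [12]. The iteration is Algorithm 2.2 for this $F$, with the entropic kernel and $Q=\operatorname{diag}(I,\nu I)$. Theorem 3.4 gives convergence. Since $\lambda g_i(x^k)\le(1+\nu)(y_i^k-y_i^{k-1})$, it also gives the rate. $\square$
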